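# Graphical Conditions for Attaining the Feedback Bounds on Regular and Stable Partial Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a positive feedback vertex set of size $k$ in the dependency graph of a finite ground normal logic program. At most $\sum_{i\le d}\binom ki2^{k-i}$ stable partial models leave $d$ or fewer atoms of $U$ undefined. The cases $d=0$ and $d=k$ are the bounds $2^k$ and $3^k$ of Trinh, Benhamou, Soliman and Fages. We ask how far these bounds can be improved for programs with few disjoint positive cycles, as measured by the fractional packing number $\nu^*\le k$. We obtain three main results: 1) for every $\varepsilon>0$ there is $\eta>0$ such that, for all large $k$, some program with $\nu^*\le\varepsilon k$ attains the bound exactly for every $d\le\eta\sqrt k$; 2) attaining the bound for $d$ forces $\nu^*\ge\min\{k,\binom{d+2}2\}$, so the order $\sqrt k$ is optimal; and 3) there are at most $3^{\nu^*}2.88^{k-\nu^*}$ stable partial models in total, and $2.88$ cannot be replaced by a constant below $2$. The proofs link undefined atoms to superimposed codes.

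**Keywords:** logic programming, regular model, stable partial model, Datalog, abstract argumentation, feedback vertex set, cycle packing, network coding, model counting

## 1 Introduction

The cycles of the dependency graph limit the number of models of a normal logic program. You and Yuan [14] related the unicity of regular models to the absence of positive cycles. Aracena [1] proved that a Boolean network with a positive feedback vertex set of size $k$ has at most $2^k$ fixed points. Ordyniak and Szeider [9] computed the complete extensions of an argumentation framework from the $3^k$ labellings of such a set. For finite ground programs, Trinh, Benhamou, Soliman and Fages [11] bounded the number of regular models by $3^k$, and by $2^k$ in the tight case. They later also bounded the number of stable partial models by feedback vertex sets [12].

A program made of $k$ disjoint even loops has $2^k$ regular models and $3^k$ stable partial models. Any improvement therefore needs a second graph parameter, and the natural candidate is the number of disjoint positive cycles.

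This question has been studied for 2-valued fixed points. A monotone network attains the bound $2^k$ only if it has $k$ disjoint cycles [5, 2]. For general networks this fails badly, since the linear networks of Gadouleau and Riis [6] attain it with only $o(k)$ disjoint cycles. However, these networks consist of parity gates, whose output is undefined as soon as one input is. They do not tell us what happens in 3-valued logic, and we know of no earlier work on that case.

To study it, we interpolate between the two bounds. At most
$$B(k,d)=\sum_{i=0}^{d}\binom ki2^{k-i}$$
stable partial models leave $d$ or fewer atoms of the feedback set undefined. Here $B(k,0)=2^k$ and $B(k,k)=3^k$. Let $\nu^*$ be the fractional packing number of positive cycles. For finite ground programs, we prove the following.

1. For every $\varepsilon>0$, there are programs with $\nu^*\le\varepsilon k$ that attain $B(k,d)$ exactly for all $d$ up to a constant multiple of $\sqrt k$, the constant depending on $\varepsilon$ (Theorem 8). In this range the bounds cannot be lowered even by one.
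2. A program that attains $B(k,d)$ has $\nu^*\ge\min\{k,\binom{d+2}2\}$ (Theorem 10). In particular, $\nu^*=k$ as soon as $d\ge\sqrt{2k}$.
3. The number of stable partial models is at most $3^{\nu^*}2.88^{k-\nu^*}$, and no constant below $2$ can replace $2.88$ (Theorem 11 and Corollary 12).

The third result determines the tight predicate dependency graphs for which the base three is needed, when each predicate has $n$ ground atoms (Theorem 13).

Our construction combines the networks of [6] with the superimposed codes of Kautz and Singleton [8]. In the other direction, we show that the partial models of any program give rise to a weighted analogue of a superimposed code. Theorem 10 extends Bassalygo's bound for such codes (see [4]) to this setting. The idea of fixing a 2-valued assignment and varying only the set of undefined atoms comes from the theory of hazard-free circuits [7].

Section 2 fixes the notation. Section 3 relates partial models to weighted systems of cycles. Section 4 contains the main results, and Section 5 lists what remains open.

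## 2 Preliminaries

### 2.1 Normal logic programs

A *program* $P$ is a finite set of ground rules $p\leftarrow p_1,\dots,p_m,{\sim}p_{m+1},\dots,{\sim}p_n$. A *3-valued interpretation* maps its atoms to $\{\mathbf t,\mathbf f,\mathbf u\}$. An atom is *defined* if its value is not $\mathbf u$. Conjunction and disjunction are the minimum and the maximum for the order $\mathbf f<_t\mathbf u<_t\mathbf t$. Negation exchanges $\mathbf t$ and $\mathbf f$ and fixes $\mathbf u$. The order $\le_s$ is given by $\mathbf t<_s\mathbf u$ and $\mathbf f<_s\mathbf u$, and is extended pointwise.

An interpretation is a *supported partial model* if each atom has the value of the disjunction of the bodies of its rules. We refer to [10] for *stable partial models* and write $N(P)$ for their number. The *regular models* are the $\le_s$-minimal stable partial models.

The *dependency graph* $\mathrm{dg}(P)$ has a positive (resp. negative) arc from $a$ to $b$ if $a$ (resp. ${\sim}a$) occurs in the body of a rule with head $b$. A signed graph is *tight* if each of its cycles has a negative arc. A program is tight if its dependency graph is. We use three known facts.

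- **(F1)** Every stable partial model is a supported partial model [3].
- **(F2)** For tight programs the converse holds [3, Lemma 16].
- **(F3)** View a 3-valued interpretation as the subcube of its 2-valued completions. The regular models are the minimal subcubes closed under the Gelfond–Lifschitz operator [11, Theorem 9].

### 2.2 Feedback vertex sets and cycle packings

Cycles are directed and repeat no vertex. A cycle is *positive* if it has an even number of negative arcs. A *positive feedback vertex set* meets all positive cycles, and $\tau^+$ is the least size of such a set. We write $\nu^+$ for the largest number of vertex-disjoint positive cycles.

A *fractional packing* gives non-negative weights to the positive cycles so that the cycles through any vertex weigh at most $1$ in total. Its largest total weight is $\nu^*$. A *fractional cover* gives non-negative weights to the vertices so that every positive cycle weighs at least $1$. By linear programming duality, its least total weight is also $\nu^*$. Hence
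$$\nu^+\le\nu^*\le\tau^+.$$
For a program, these parameters refer to its dependency graph.

## 3 Partial models and cycle systems

In this section, $P$ is a program, $U$ is a positive feedback vertex set of $\mathrm{dg}(P)$, and $k=|U|$. The word *model* alone means supported partial model, and the *trace* of a model $I$ is $I|_U$. Two models $I,J$ *conflict* at an atom if it is true in one and false in the other. Let $\Delta(I,J)$ be the set of such atoms.

An arc between two atoms defined in $I$ *agrees with* $I$ if it is positive and its ends have the same value, or it is negative and they have different values. A cycle whose arcs all agree with $I$ is positive. The next lemma is a 3-valued form of the argument of [1].

**Lemma 1.** *Let $I,J$ be models, and let $X=\{v: I(v)\ne\mathbf u,\ J(v)\ne I(v)\}$. Each of the sets $X$ and $\Delta(I,J)$ is empty or contains a cycle that agrees with $I$.*

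*Proof.* Let $v\in X$. If $I(v)=\mathbf t$, take a rule for $v$ whose body is true in $I$. Its value in $J$ is at most $J(v)$, so it has a literal $\lambda$ with $I(\lambda)=\mathbf t$ and $J(\lambda)\le_tJ(v)$.

If $I(v)=\mathbf f$, take a rule for $v$ whose body has value $J(v)$ in $J$. This body is false in $I$, so it has a literal $\lambda$ with $I(\lambda)=\mathbf f$ and $J(\lambda)\ge_tJ(v)$.

In both cases the atom of $\lambda$ lies in $X$, and it lies in $\Delta(I,J)$ if $v$ does. The arc given by $\lambda$ agrees with $I$. Following such arcs backwards produces the cycle. ∎

**Proposition 2.**

1. *Distinct models have distinct traces.*
2. *Two models that conflict at some atom conflict at an atom of $U$.*
3. *There are at most $2^k$ regular models, with equality iff every 2-valued assignment of $U$ is the trace of a stable partial model.*

*Proof.* Items 1 and 2 follow from Lemma 1, because $U$ meets every positive cycle.

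A non-empty intersection of closed subcubes is a closed subcube. By (F3), distinct regular models therefore conflict, and by item 2 their traces are disjoint subcubes of $\{\mathbf t,\mathbf f\}^U$. This gives the bound, and equality forces every 2-valued trace to occur. Conversely, a stable partial model with a 2-valued trace is regular by item 1. ∎

Item 1 gives the bound $B(k,d)$ of the introduction. By item 3, attaining it for $d=0$ means having $2^k$ regular models, whether or not $P$ is tight.

**Definition 1.** The pair $(P,U)$ is *$d$-full* if every 3-valued assignment of $U$ with at most $d$ undefined atoms is the trace of a stable partial model. Equivalently, the bound $B(k,d)$ is attained.

**Example 1.** The *even loop* $\{p\leftarrow{\sim}q;\ q\leftarrow{\sim}p\}$ has three stable partial models. A union of $k$ disjoint even loops, with one atom of each in $U$, is $k$-full and has $\nu^+=k$.

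Let $x\in\{\mathbf t,\mathbf f\}^U$. We write $x[W]$ for $x$ with the atoms of $W$ made undefined, and $x^j$ for $x$ with the value of $j$ negated. A model $J$ *covers* an assignment $\sigma$ of $U$ if $\sigma\le_sJ|_U$.

**Definition 2.** A set $W\subseteq U$ is *free at $x$* if, for every $j\in W$, there are models $J,J'$ that are both defined at $j$ and that cover $x[W\setminus\{j\}]$ and $x^j[W\setminus\{j\}]$ respectively. Let $Z_x$ be the family of sets free at $x$.

The family $Z_x$ contains $\emptyset$ and is closed under subsets. If $(P,U)$ is $d$-full, then $Z_x$ contains every set of size at most $d+1$.

**Lemma 3.** $N(P)\le\sum_{x}\sum_{W\in Z_x}2^{-|W|}$.

*Proof.* For each model $I$, choose a $\le_s$-minimal assignment $\sigma_I\le_sI|_U$ such that every model covering $\sigma_I$ covers $I|_U$. This is possible because $I|_U$ itself has the property. If $\sigma_I=\sigma_{I'}$, then each of $I,I'$ covers the trace of the other. So $I=I'$ by Proposition 2.

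Let $W$ be the set of undefined atoms of $\sigma_I$. Take $j\in W$ and give it either of the values $\mathbf t,\mathbf f$. By minimality, some model $J$ covers the resulting assignment but not $I|_U$. Then $J$ does not cover $\sigma_I$, so it is defined at $j$.

Hence $W$ is free at each of the $2^{|W|}$ completions $x$ of $\sigma_I$, and these pairs $(x,W)$ contribute $1$ to the sum. Distinct models give distinct pairs, and (F1) concludes. ∎

We now isolate what free sets say about the graph.

**Definition 3.** A *cycle system* consists of a finite set $A$, a family $Z\ni\emptyset$ of subsets of $A$ closed under subsets, a finite set $V$ with weights $w\ge0$, and a digraph $H_j$ on a vertex set $D_j\subseteq V$ for each $j\in A$. We require:

- **(S1)** the cycles of $H_j$, if any, have a common vertex, and each has weight at least $1$;
- **(S2)** if $j\in W\in Z$, then $H_j$ has a cycle that avoids $D_i$ for all $i\in W\setminus\{j\}$.

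The *gap* of the system is $g=|A|-w(V)$.

**Theorem 4.** *For each $x\in\{\mathbf t,\mathbf f\}^U$ there is a cycle system with $A=U$, $Z=Z_x$ and gap $k-\nu^*(P)$, in which every cycle of every $H_j$ is a positive cycle of $\mathrm{dg}(P)$.*

*Proof.* Let $V$ be the set of atoms and $w$ an optimal fractional cover. Call a pair of models $(J,J')$ a *$j$-pair* if $J$ covers $x$ and $J'$ covers $x^j$. Let $D_j$ be the union of $\Delta(J,J')$ over all $j$-pairs. Then $D_j\cap U\subseteq\{j\}$.

By Proposition 2, models that cover a common 2-valued assignment do not conflict. So each $v\in D_j$ has the same value $\xi(v)$ in all models that cover $x$ and define $v$. Let $H_j$ consist of the arcs inside $D_j$ that agree with $\xi$. Its cycles are positive. They therefore have weight at least $1$ and meet $U$, necessarily in $j$. This proves (S1).

Let $j\in W\in Z_x$, and take $J,J'$ as in Definition 2. They form a $j$-pair and conflict at $j$. Lemma 1 gives a cycle $C$ of $H_j$ inside $\Delta(J,J')$.

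Suppose that $v\in C\cap D_i$ for some $i\in W\setminus\{j\}$, and let $(L,L')$ be an $i$-pair that conflicts at $v$. Since $J$ is defined at $v$, it conflicts with $L$ or with $L'$. But $J$ covers both $x$ and $x^i$, so it conflicts with neither. This contradiction proves (S2). ∎

## 4 Graphical analysis results

### 4.1 Preparations

We describe our programs by *equation systems*. Such a system has one equation $v=\varphi_v$ for each atom $v$, where $\varphi_v$ is a propositional formula evaluated in 3-valued logic. Its graph has an arc from $a$ to $v$ if $a$ occurs in $\varphi_v$. We use two kinds of formulas.

- The *parity* $\mathrm{par}$ is the disjunction of all minterms with an odd number of true arguments. It is undefined if some argument is, and it is the usual parity otherwise.
- The *majority* $\mathrm{maj}$ of an odd number $q$ of arguments is the disjunction of all conjunctions of $(q+1)/2$ of them. If more than half of the arguments have the same value, which may be $\mathbf u$, then the majority has that value.

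**Lemma 5.** *For every equation system there is a program $P$, with one rule per atom and only negative body literals, whose stable partial models correspond bijectively, by restriction, to the 3-valued solutions. The original atoms on any cycle of $\mathrm{dg}(P)$ form a cycle in the graph of the system.*

*Proof.* The rule $a\leftarrow{\sim}a_1,\dots,{\sim}a_r$ is a NOR gate. The De Morgan and double negation laws hold in 3-valued logic, so each $\varphi_v$ can be written as a non-empty tree of NOR gates with original atoms as inputs. Name its root $v$ and give each other gate a fresh atom.

The supported partial models are the unique extensions of the solutions, and they are stable by (F2). The claim on cycles holds because every path through a fresh atom leads towards the root of its tree. ∎

Such a program is tight. It is also an argumentation framework, whose complete extensions correspond to its stable partial models [13].

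The next lemma describes the strong powers of a directed cycle used by Gadouleau and Riis [6]. We include a proof of the form we need. Let $\ell\ge2$, let $\Gamma=\mathbb Z_\ell^{\,\ell}$, and let $E=\{0,1\}^\ell\setminus\{0\}$. Let $S$ be the set of elements of $\Gamma$ with at least one zero coordinate. Consider the equations over $\mathbb F_2$
$$p_\alpha=\sum_{e\in E}p_{\alpha+e}\qquad(\alpha\in\Gamma)\tag{1}$$
and the digraph on $\Gamma$ with arcs $\alpha+e\to\alpha$ for $e\in E$.

**Lemma 6** (after [6]). *We have $|S|\ge|\Gamma|/2$. Every non-empty closed walk has length at least $\ell$, and $\Gamma\setminus S$ induces an acyclic graph. The equations (1) for $\alpha\notin S$ imply those for $\alpha\in S$.*

*Proof.* We have $|\Gamma\setminus S|=(\ell-1)^\ell\le\ell^\ell/2$. A non-empty sum of fewer than $\ell$ vectors of $E$ is non-zero modulo $\ell$. Inside $\Gamma\setminus S=\{1,\dots,\ell-1\}^\ell$, the sum of the coordinates decreases along each arc.

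The matrix of (1) is the $\ell$-th tensor power of $\mathrm{Id}+T$, where $T$ is the cyclic shift on $\mathbb F_2^\ell$. Its rank is $(\ell-1)^\ell$. By acyclicity, the $(\ell-1)^\ell$ equations with $\alpha\notin S$ are linearly independent, so they span all the others. ∎

### 4.2 Full programs with few disjoint cycles

Lemmas 5 and 6 already give $0$-full programs with small $\nu^*$. For $d\ge1$, we must recover each atom of $U$ when some of the others are undefined. We do this with the Kautz–Singleton design [8] and a majority vote.

Let $q$ be an odd prime, and let $F$ be a set of polynomials of degree at most $2$ over $\mathbb F_q$. Given values $p_i$ and $c_i$ for $i\in F$, define *checks* and *votes* by
$$
\begin{aligned}
h_{r,r'}&=\mathrm{par}\big(p_i:\ i(r)=r'\big) &&(r,r'\in\mathbb F_q),\\
z_{i,r}&=\mathrm{par}\big(h_{r,i(r)};\ c_{i'}:\ i'\ne i,\ i'(r)=i(r)\big)&&(i\in F,\ r\in\mathbb F_q).
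\end{aligned}\tag{2}
$$

**Lemma 7.** *Suppose that $q>4d$, and that $c_i=p_i\ne\mathbf u$ for all but at most $d$ indices $i$. Then for every $i\in F$,*
$$p_i=\mathrm{maj}(z_{i,r}:r\in\mathbb F_q).\tag{3}$$

*Proof.* If $p_i=\mathbf u$, then every check $h_{r,i(r)}$ is undefined, and so is every vote $z_{i,r}$.

Suppose that $p_i$ is defined. Two distinct polynomials of $F$ agree in at most two points. So at most $2d$ points $r$ satisfy $i'(r)=i(r)$ for an exceptional index $i'\ne i$. At every other point, all values involved in $z_{i,r}$ are defined and each $c_{i'}$ cancels $p_{i'}$. Thus $z_{i,r}=p_i$ for at least $q-2d>q/2$ points. ∎

**Example 2.** Let $4d<q$ and $q^2<k\le q^3$, and take $|F|=k$. Consider the equations (2) and (3) with each $c_i$ replaced by $p_i$. The set $U=\{p_i:i\in F\}$ meets every cycle, and the resulting program is $d$-full by Lemma 7. Every cycle contains two atoms of $U$, or one atom of $U$ and a check. Giving weight $1/2$ to these atoms shows that $\nu^*\le(k+q^2)/2<k$.

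The short cycles in this example come from using $p_i$ as its own copy $c_i$. We remove them by computing the copies from the equations (1).

**Theorem 8.** *For every $\varepsilon\in(0,1]$ there is $\eta>0$ such that the following holds for all large $k$. There are a tight program $P$ and a set $U$ of $k$ atoms meeting every cycle of $\mathrm{dg}(P)$ such that*

1. *$(P,U)$ is $\lfloor\eta\sqrt k\rfloor$-full;*
2. *$\tau^+(P)=k$, and $P$ has exactly $2^k$ regular models;*
3. *$\nu^+(P)\le\nu^*(P)\le\varepsilon k$.*

*Moreover, $P$ has one rule per atom and only negative body literals.*

*Proof.* Let $\ell=\lceil6/\varepsilon\rceil$, and take $\Gamma,E,S$ as in Lemma 6. Put
$$K=|S|,\qquad \eta=\sqrt{\varepsilon/(192K)},\qquad d=\lfloor\eta\sqrt k\rfloor,\qquad n=\lfloor k/K\rfloor.$$
For large $k$ we have $d\ge1$, and Bertrand's postulate gives a prime $q$ with $4d<q\le8d$. For large $k$ we also have $n\le q^3$, so we can choose $F$ with $|F|=n$.

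*The system.* There is a *data atom* $p_{\alpha,i}$ for each $\alpha\in\Gamma$ and $i\in F$. The equations are as follows.

- For $\alpha\notin S$, put $p_{\alpha,i}=\mathrm{par}(p_{\alpha+e,i}:e\in E)$.
- For $\alpha\in S$, put $c_{\alpha,i}=\mathrm{par}(p_{\alpha+e,i}:e\in E)$.
- For each $\alpha\in S$, take a separate copy of (2) and (3) on the atoms $(p_{\alpha,i},c_{\alpha,i})_{i\in F}$.
- Add $k-Kn<K$ *padding atoms* $v$, each with the equation $v=v$.

Let $P$ be given by Lemma 5. Let $U$ consist of the padding atoms and the $p_{\alpha,i}$ with $\alpha\in S$. The atoms outside $U$ can be evaluated in the following order: the remaining data atoms (using the acyclicity in Lemma 6), the copies, the checks, and the votes. So $U$ meets every cycle.

*Item 1.* Take an assignment of $U$ with at most $d$ undefined atoms, and extend it in the order just given. For all but at most $d$ indices $i$, the atoms $p_{\alpha,i}$ with $\alpha\in S$ are all defined. For such an index, the vector $(p_{\alpha,i})_{\alpha\in\Gamma}$ is 2-valued, and it satisfies all of (1) by Lemma 6. Hence $c_{\alpha,i}=p_{\alpha,i}\ne\mathbf u$ for every $\alpha\in S$. By Lemma 7 the equations (3) hold, so the extension is a solution.

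*Item 2.* By item 1 and Proposition 2, there are exactly $2^k$ regular models. Proposition 2, applied to a smallest positive feedback vertex set, then gives $\tau^+\ge k$.

*Item 3.* Give weight $1$ to the checks and the padding atoms, and weight $1/\ell$ to the data atoms. Consider a cycle with no check and no padding atom. It contains a data atom. Two consecutive data atoms on it have first indices $\alpha+e$ and $\alpha$ for some $e\in E$. These indices form a closed walk, so the cycle has at least $\ell$ data atoms by Lemma 6. The weights therefore form a fractional cover, and for $k\ge3K/\varepsilon$,
$$\nu^*(P)\le\frac{|\Gamma|\,n}{\ell}+Kq^2+K\le\frac{2k}{\ell}+64K\eta^2k+K\le\varepsilon k.\qquad∎$$

### 4.3 Optimality of the square root

Bassalygo's bound [4] concerns $k$ sets, none of which is contained in the union of at most $d$ others. It states that their union has at least $\min\{k,\binom{d+2}2\}$ elements. It does not apply to our problem directly, because a fractional cover may spread small weights over arbitrarily many atoms. The next lemma deals with this.

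In a cycle system, call a vertex of $D_j$ *private* if it lies in no other $D_i$, and *shared* otherwise. Let $a_j$ and $b_j$ be the total weights of the private and the shared vertices of $D_j$. Put $s_j=\max\{0,1-a_j\}$.

**Lemma 9.** *Let $m\ge1$. If $Z$ contains every subset of $A$ of size at most $m$, then $b_j\ge m\,s_j$ for all $j\in A$.*

*Proof.* We may assume $s_j>0$. Put $w'=w/s_j$ on the shared vertices of $D_j$, and $w'=0$ on the private ones. Every cycle of $H_j$ has $w'$-weight at least $(1-a_j)/s_j=1$. By (S2) there is such a cycle, and by (S1) all of them pass through some vertex $v_0$.

We round $w'$ as in the usual proof of Menger's theorem by linear programming. Let $\rho(v)$ be the least $w'$-weight of a path from $v_0$ to $v$ in $H_j$, counting both ends, or $\infty$ if there is none. For $0<\theta\le1$, let
$$Y_\theta=\{v\in D_j:\ \rho(v)-w'(v)<\theta\le\rho(v)\}.$$
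On a cycle $v_0,v_1,\dots,v_n$ we have $\rho(v_n)\ge1$, since every path from $v_0$ to $v_n$ closes into a cycle. The first $v_i$ with $\rho(v_i)\ge\theta$ lies in $Y_\theta$. So $Y_\theta$ meets every cycle of $H_j$, and it contains only shared vertices.

For uniformly random $\theta$, a vertex $v$ lies in $Y_\theta$ with probability at most $w'(v)$. We can therefore fix $\theta$ with $|Y_\theta|\le b_j/s_j$.

For each $v\in Y_\theta$, choose $i_v\ne j$ with $v\in D_{i_v}$. By (S2), the set $\{j\}\cup\{i_v:v\in Y_\theta\}$ is not in $Z$. Hence $|Y_\theta|\ge m$. ∎

We use two operations on cycle systems. Both remove an element $j$ from $A$, and both preserve (S1) and (S2).

- The *deletion* of $j$ keeps the sets of $Z$ that avoid $j$, and removes the private vertices of $D_j$ from $V$. The new gap is $g-1+a_j\ge g-s_j$.
- The *link* of $j$ is defined when $\{j\}\in Z$. It has the family $\{W\setminus\{j\}:j\in W\in Z\}$, and it removes $D_j$ from $V$ and from every $H_i$. The new gap is $g-1+a_j+b_j\ge g-s_j+b_j$.

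Taking a link does not change the private vertices of the remaining elements.

**Theorem 10.** *Let $P$ be a finite ground program and $U$ a positive feedback vertex set of size $k$. If $(P,U)$ is $d$-full, then*
$$\nu^*(P)\ge\min\Big\{k,\binom{d+2}2\Big\}\qquad\text{and}\qquad\nu^+(P)\ge\min\{k,2d+1\}.$$

*Proof.* Take the system of Theorem 4 for any $x$. Its family contains all sets of size at most $d+1$. Number $U$ so that $s_1\ge\dots\ge s_k$, and put $M=\min\{k,\binom{d+2}2\}$.

For $i\le\min\{k,d+1\}$, take the links of $1,\dots,i-1$ in turn. The resulting family contains all sets of size at most $d+2-i$. By Lemma 9, the shared vertices of $D_i\setminus(D_1\cup\dots\cup D_{i-1})$ weigh at least $(d+2-i)s_i$. These vertex sets are pairwise disjoint and contain no private vertex. Therefore
$$\nu^*(P)=w(V)\ \ge\ \sum_{j=1}^{M}(1-s_j)+\sum_{i=1}^{\min\{k,d+1\}}(d+2-i)\,s_i .$$
Write the last sum as a list with $d+1$ copies of $s_1$, then $d$ copies of $s_2$, and so on. The list has at least $M$ terms, and its $j$-th term is at least $s_j$ for $j\le M$. Hence $\nu^*(P)\ge M$.

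For the second bound, place $\min\{k,2d+1\}$ atoms of $U$ on a circle. Let $W_j$ consist of $j$ and the atoms at most $d$ steps after it. By (S2), there is a positive cycle inside $D_j$ that avoids $D_i$ for all $i\in W_j\setminus\{j\}$. Any two atoms $i,j$ of the circle satisfy $i\in W_j$ or $j\in W_i$, so these cycles are pairwise disjoint. ∎

By Theorems 8 and 10, $d$-full programs with $\nu^*=o(k)$ exist if and only if $d=o(\sqrt k)$. Moreover, the least $d$ for which $d$-fullness forces $\nu^*=k$ lies between $(\frac14-o(1))\sqrt k$ and $\sqrt{2k}$. The lower estimate is Example 2, with $q$ the largest prime below $\sqrt k$.

### 4.4 Number of stable partial models

Theorem 10 only shows that some trace is missing when $\nu^*<k$. We now show that every unit of $k-\nu^*$ costs a constant factor.

**Theorem 11.** *Let $P$ be a finite ground program with a positive feedback vertex set of size $k$. Then*
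$$N(P)\le B(k,\nu^+)\qquad\text{and}\qquad N(P)\le3^k\Big(\frac{24}{25}\Big)^{k-\nu^*}=3^{\nu^*}\,2.88^{\,k-\nu^*}.$$

*Proof.* For $W\in Z_x$, Theorem 4 and (S2) give $|W|$ disjoint positive cycles. So $|W|\le\nu^+$, and the first bound follows from Lemma 3.

For a cycle system, choose a random subset of $A$ by taking each element independently with probability $1/3$. Let $\mu(Z)$ be the probability that this subset lies in $Z$. Then
$$\sum_{W\in Z_x}2^{-|W|}=(3/2)^k\,\mu(Z_x).$$
Put $y=25/24$. By Lemma 3 and Theorem 4, it suffices to prove that $\mu(Z)\le y^{-g}$ in every cycle system.

Let $m+1$ be the least size of a subset of $A$ outside $Z$, with $m=\infty$ if there is none. Put
$$\kappa_0=\tfrac{25}{36},\qquad\kappa_1=\tfrac{25}{27},\qquad\kappa_2=\tfrac{107}{108},\qquad\kappa_m=1\quad(3\le m\le\infty).$$
We prove the stronger inequality $\mu(Z)\le\kappa_m\,y^{-g}$ by induction on $|A|$.

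If $m=\infty$, then $A\in Z$. By (S1) and (S2) there are $|A|$ disjoint cycles of weight at least $1$. So $g\le0$ and the inequality holds. This includes the case $A=\emptyset$.

Otherwise, take $j$ in a smallest set outside $Z$. If $m=0$, no set of $Z$ contains $j$. The deletion of $j$ has gap at least $g-1$, so $\mu(Z)\le\frac23y^{1-g}=\kappa_0\,y^{-g}$.

Suppose that $m\ge1$, and put $s=s_j\in[0,1]$. The deletion of $j$ has gap at least $g-s$. The link of $j$ has parameter exactly $m-1$, and its gap is at least $g+(m-1)s$ by Lemma 9. Conditioning on whether the random set contains $j$ gives
$$\mu(Z)\le y^{-g}\Big(\tfrac23\,y^{s}+\tfrac13\,\kappa_{m-1}\,y^{-(m-1)s}\Big).$$
The expression in parentheses is convex in $s$, so it is largest at $s=0$ or $s=1$. Its values there are as follows.

| | $m=1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|
| $s=0$ | $97/108$ | $79/81$ | $323/324$ | $1$ |
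| $s=1$ | $25/27$ | $107/108$ | $<0.999$ | $<0.99$ |

Each entry is at most $\kappa_m$, which completes the induction. ∎

For $0<\delta\le1$, let $\beta(\delta)$ be the supremum of $N(P)^{1/\tau^+}$ over all programs with $\tau^+\ge1$ and $\nu^*\le\delta\tau^+$. This is the best base that can replace $3$ for these programs.

**Corollary 12.** *For $0<\delta\le1$,*
$$3^\delta\,2^{1-\delta}\le\beta(\delta)\le\min\big\{3^\delta\,2.88^{1-\delta},\ (2+\delta)\,\delta^{-\delta}\big\}.$$
*In particular, $3-\beta(\delta)=\Theta(1-\delta)$ as $\delta\to1$, and $\beta(\delta)\to2$ as $\delta\to0$.*

*Proof.* The upper bounds follow from Theorem 11 with $k=\tau^+$, since $\nu^+\le\delta k$ gives
$$B(k,\nu^+)\le\sum_{i=0}^k\binom ki2^{k-i}\delta^{\,i-\delta k}=(2+\delta)^k\delta^{-\delta k}.$$

For the lower bound, fix $0<\varepsilon<\delta$ and let $k$ be large. Take the disjoint union of $k'=\lfloor(\delta-\varepsilon)k\rfloor$ even loops and the program of Theorem 8 with $k-k'$ feedback atoms. It has $\tau^+=k$, $\nu^*\le\delta k$ and $N\ge3^{k'}2^{k-k'}$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

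### 4.5 Predicate dependency graphs

Let $G$ be a finite signed digraph, whose vertices we view as predicates. An *$n$-lift* of $G$ is a program with atoms among $V(G)\times\{1,\dots,n\}$, in which each dependency arc projects to an arc of $G$ with the same sign. A ground Datalog program with predicate dependency graph $G$ and at most $n$ atoms per predicate is an $n$-lift.

A negative cycle of $G$ can lift to a positive cycle, so we use the least size $\tau$ of a set meeting all cycles of $G$. The feedback bound then gives $N(P)\le3^{\tau n}$ for every $n$-lift. For tight $G$, we determine exactly when this base can be lowered.

**Theorem 13.** *Let $G$ be a finite tight signed digraph.*

1. *If $\nu^*(G)=\tau$, then for infinitely many $n$ some $n$-lift has exactly $3^{\tau n}$ stable partial models.*
2. *If $\nu^*(G)<\tau$, then every $n$-lift has at most $3^{\tau n}(24/25)^{(\tau-\nu^*(G))n/2}$ stable partial models.*

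*Proof.* For item 1, take a rational optimal fractional packing, and let $n$ be any common denominator. We obtain a multiset of $\tau n$ positive cycles that uses each vertex at most $n$ times. Give different indices to the different uses of each vertex, and turn each arc into a rule with one body literal. The dependency graph is a union of $\tau n$ disjoint positive cycles. Each cycle has three supported partial models, and they are stable by (F2).

For item 2, let $X$ be a set of $\tau$ vertices meeting all cycles of $G$, and let $w$ be an optimal fractional cover of $G$. Give the atom $(p,i)$ weight $(w(p)+1)/2$ if $p\in X$, and $w(p)/2$ otherwise.

A positive cycle of the lift projects to a closed walk with an even number of negative arcs. If this walk is a cycle, it is positive and meets $X$, so the weight is at least $\frac12+\frac12$. Otherwise it decomposes into at least two cycles, each of which visits $X$, and the weight is again at least $1$.

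Thus $\nu^*(P)\le(\tau+\nu^*(G))n/2$. The atoms over $X$ form a positive feedback vertex set of size at most $\tau n$. The second bound of Theorem 11 increases with both $k$ and $\nu^*$, and the result follows. ∎

**Example 3.** Let $G$ have three vertices $p,q,r$ and all six negative arcs between them. Then $\tau=2$ and $\nu^*(G)=3/2$, so the bound $9^n$ on stable partial models is exponentially too large.

In contrast, the bound $4^n$ on regular models has the right base, by the usual sum code on a triangle [6]. Identify the subsets of $\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$ with the elements of a cyclic group. For each triple $(X,Y,Z)$ with sum zero and each $i\in X$, take the rule with head $p(i)$ and body $\{{\sim}q(j):j\notin Y\}\cup\{{\sim}r(j):j\notin Z\}$. Add the symmetric rules for $q$ and $r$. Each such triple is a stable model, which gives $\binom n{\lfloor n/2\rfloor}^2=\Theta(4^n/n)$ of them.

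## 5 Conclusion and perspectives

For finite ground programs, the effect of a small fractional packing number on the feedback bounds depends on how many feedback atoms may be undefined. With $o(\sqrt k)$ undefined atoms, the bounds are still attained exactly by programs with $\nu^*=o(k)$. With $\sqrt{2k}$ or more, they are attained only if $\nu^*=k$. The bound $3^k$ on all stable partial models improves by a factor exponential in $k-\nu^*$.

Three questions remain open. First, we have only located the best constant in Theorem 11 between $2$ and $2.88$, and we conjecture that it is $2$. Second, the constant in the threshold for $\nu^*=k$ is only known to lie between $1/4$ and $\sqrt2$. Third, our construction also makes $\nu^+$ small, but our lower bound on $\nu^+$ is only linear in $d$. We do not know whether the threshold for vertex-disjoint positive cycles is also of order $\sqrt k$.
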